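# Almost stable matchings in general graphs by local and parallel computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stable matching problem with strict preferences on an arbitrary graph with $n$ vertices and degrees at most $\Delta$. Let $\kappa$ be the least number of agents whose removal leaves a problem that has a stable matching. We show how to find a set of at most $\kappa+\varepsilon n$ agents, together with an exactly stable matching of the others, deterministically and in parallel time polynomial in $1/\varepsilon$ and $\log n$. The agents can also do this themselves, using short messages, in a number of rounds that is polynomial in $1/\varepsilon$ and $\log\Delta$ and independent of $n$. This second algorithm is randomized, and its size bound holds in expectation. It follows that, for fixed $\Delta$ and $\varepsilon$, a constant number of preference lists suffices to estimate $\kappa$ within $\varepsilon n$ with probability $2/3$. The proofs rest on the self-duality of the stability inequalities of Abeledo and Rothblum.

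## 1. Introduction

In the *stable matching problem* the vertices of a graph are agents, and each agent strictly ranks its neighbors. A matching is *stable* if no two adjacent agents would both rather be matched to each other. The bipartite case is the *stable marriage problem*, which always has a solution [9]. The general case, also called the *stable roommates problem*, may have none. Irving [13] decided existence in polynomial time. Tan [21, 22] found a half-integral substitute that always exists, and used it to determine how many agents must be removed to make a problem solvable.

These algorithms follow long chains of proposals, and it is an old question whether the chains can be avoided [12]. Mayr and Subramanian [16] and Subramanian [20] showed that stable matching is complete for comparator circuits, a class not known to lie in NC. Feder et al. [7] gave an exact parallel algorithm whose time is about the square root of the number of edges. In a network of agents, even the marriage problem requires polynomially many rounds [14].

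Attention has therefore turned to almost stable matchings. Floréen et al. [8] showed that a truncated Gale–Shapley algorithm leaves few blocking pairs when the lists have bounded length. For arbitrary lists, Ostrovsky and Rosenbaum [17] found in polylogarithmically many rounds a matching that is blocked by at most an $\varepsilon$-fraction of the edges. Chang and Chatterjee [5] obtained a constant number of rounds using shared randomness. All three results concern the marriage problem, and they use the division into proposers and receivers. To our knowledge, no algorithm of this kind was known for general graphs.

Abeledo and Rothblum [2] studied general graphs through linear inequalities, extending work of Roth et al. [19]. They showed that the associated linear program is self-dual, and deduced that all of its feasible points saturate the same set $V^1$ of vertices. They also showed that the polytope can have fractional extreme points, even for solvable problems. Later algorithms deal with these points by solving a sequence of programs [1] or by adding inequalities for odd cycles [23].

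We show that the original inequalities already yield a local and parallel algorithm. For any graph and any strict preferences, we find an exactly stable matching of all but $\kappa+\varepsilon n$ agents, where $\kappa$ is the least possible number of removals. The parallel time is polynomial in $1/\varepsilon$ and $\log n$, and the work is nearly linear for fixed $\varepsilon$. A randomized distributed version has the same guarantee in expectation and takes a number of rounds polynomial in $1/\varepsilon$ and $\log\Delta$. (With messages of unlimited length, a low-diameter decomposition [15] achieves this guarantee in $O(\varepsilon^{-1}\log n)$ rounds. That bound depends on $n$ and gives no parallel algorithm.)

Our guarantee counts agents rather than blocking pairs. For complete lists and $\kappa=0$ it is the stronger requirement, since a small fraction of the pairs can involve every agent. On irregular graphs neither kind of guarantee implies the other.

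The method uses the linear program only to learn $V^1$. This set is the same for all solutions, so finding it involves no choice between them. We replace each agent by several copies and give the copies a few outside options. The set $V^1$ of the enlarged problem then tells every agent where to cut its list, and the cuts are consistent with one another whether or not the graph is bipartite.

Section 2 gives the background. In Section 3 we prove a quantitative form of the invariance of $V^1$ and show that a multiplicative iteration estimates this set. Section 4 contains the reduction that shortens the lists. In Section 5 we prove the main result, Theorem 5.4, and deduce the constant-time estimate of $\kappa$. We also show that an error of $n^{1-c}$ in NC, for a constant $c>0$, would put the exact marriage problem in NC.

## 2. Preliminaries and background

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let $\Delta\ge2$ be an upper bound on its degrees. Each vertex $v$ has a strict order $>_v$ on the edges containing it, and prefers any of them to being single. Subgraphs inherit these orders, so we omit the preferences from the notation. An edge *misses* a set of vertices if neither of its ends is in the set.

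For $x\in R^E$ and $v\in e\in E$, put

$$|x|=\sum_{f\in E}x_f,\qquad d_v(x)=\sum_{f\ni v}x_f,\qquad x(v,e)=\sum_{f\ge_v e}x_f .$$

A *fractional matching* is a vector $x\ge0$ with $d_v(x)\le1$ for all $v$. It *saturates* $v$ if $d_v(x)=1$. Define the $E\times E$ matrix $A$ by

$$(Ax)_e=x(u,e)+x(v,e)-x_e\qquad\text{for } e=\{u,v\}.$$

The *fractional stable matching polytope* $FSM(G)$ consists of the fractional matchings with $Ax\ge1$.

**Theorem 2.1** (Abeledo and Rothblum [2, Theorems 3.3 and 4.2]). *The polytope $FSM(G)$ is nonempty. There is a set $V^1(G)\subseteq V$ such that every $x\in FSM(G)$ has $d_v(x)=1$ for $v\in V^1(G)$ and $d_v(x)=0$ for all other $v$.*

We write $\chi$ for the incidence vector of $V^1(G)$.

A *half-matching* is a fractional matching $h$ with values in $\{0,1/2,1\}$ whose edges of value $1/2$ form vertex disjoint odd cycles. These are the *cycles of $h$*. We say that $h$ *dominates* $e$ *at* its end $v$ if $h(v,e)=1$. Equivalently, $v$ is saturated and all its edges of positive value are at least as good as $e$. A half-matching is *stable* if it dominates every edge at some end. Stable half-matchings belong to $FSM(G)$, and those without cycles are the stable matchings.

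**Theorem 2.2** (Tan [22]; see also [3]). *Every stable matching problem has a stable half-matching.*

Let $\kappa(G)$ be the least size of a set $D\subseteq V$ such that $G-D$ has a stable matching. Removing a single vertex or a matched pair from a stable matching leaves it stable. Hence

$$\kappa(G-S)\le\kappa(G)+|S|\qquad\text{for each } S\subseteq V. \tag{1}$$

The next lemma is part of Tan's theory [21, 22]. We prove it in the form that we need.

**Lemma 2.3.** *A stable half-matching of $G$ has at most $\kappa(G)$ cycles.*

**Proof.** Let $h$ be stable with $c$ cycles, and let $M$ be a stable matching of $G-D$. Each edge of a cycle is dominated, so it is the worse cycle edge of one of its ends. A cycle has as many edges as vertices, so this holds for exactly one end. For a saturated vertex $v$, let $s(v)$ be the other end of its best edge of positive value. Then $s$ permutes the saturated vertices and preserves each cycle, and $\{v,s(v)\}$ is the worst edge of positive value at $s(v)$.

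Let $X$ consist of the vertices $v$ that have an edge of $M$ which $h$ does not dominate at $v$. Let $Y$ consist of the saturated vertices outside $X\cup D$, except the ends of edges of $M$ that have value 1 in $h$. The $M$-edge of a vertex of $X$ is dominated at its other end, and that end lies in $Y$. Thus $|X|\le|Y|$.

A vertex $v\in Y$ strictly prefers $\{v,s(v)\}$ to its outcome under $M$. As $M$ is stable, either $s(v)\in D$ or $s(v)$ has a better edge in $M$. So $s(Y)\subseteq X\cup D$. Each cycle is contained in $X\cup D\cup Y$ and has odd length, so it contains a vertex of $(X\cup D)\setminus s(Y)$. Hence $|Y|+c\le|X|+|D|$, and $c\le|D|$. □

Parallel time and work refer to a PRAM. In the distributed model each vertex knows its own list, a distinct identifier of $O(\log n)$ bits, and the numbers $\varepsilon$ and $\Delta$. In one round it may send $O(\log n)$ bits to each neighbor.

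## 3. Approximate solutions of the stability inequalities

Two distinct adjacent edges are compared by their common vertex, which prefers exactly one of them. Thus $A_{ef}+A_{fe}=|e\cap f|$ for all $e,f\in E$, and

$$\langle x,Ay\rangle+\langle y,Ax\rangle=\sum_{v\in V}d_v(x)\,d_v(y)\qquad\text{for all } x,y\in R^E. \tag{2}$$

This identity underlies the self-duality in [19] and in [2, Lemma 4.1]. We use it to show that Theorem 2.1 tolerates errors.

A fractional matching $x$ has *defect at most* $\sigma$ if there are numbers $s_v\ge0$ with $\sum_v s_v\le\sigma$ such that

$$(Ax)_e\ge1-s_u-s_v\qquad\text{for each } e=\{u,v\}\in E.$$

**Lemma 3.1.** *If a fractional matching $x$ has defect at most $\sigma$, then $\sum_v|d_v(x)-\chi_v|\le2\sigma$.*

**Proof.** Take $z\in FSM(G)$. Then $\langle x,Az\rangle\ge|x|$ and

$$\langle z,Ax\rangle\ge|z|-\sum_v s_vd_v(z)\ge|z|-\sigma.$$

By (2), $\sum_v d_v(x)\chi_v\ge|x|+|z|-\sigma$. Since $0\le d_v(x)\le1$ and $\chi_v\in\{0,1\}$,

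$$\sum_v|d_v(x)-\chi_v|=\sum_v\bigl(d_v(x)+\chi_v-2d_v(x)\chi_v\bigr)\le2\sigma. \qquad\square$$

**Corollary 3.2.** *Let $x$ be a fractional matching of $G$ with defect at most $\sigma$. Let $H$ be a spanning subgraph of $G$, and suppose the edges outside $H$ have total $x$-value at most $\omega$. Then*

$$|V^1(G)\,\triangle\,V^1(H)|\le4\sigma+6\omega.$$

**Proof.** Let $x'$ be the restriction of $x$ to $H$. The losses $d_v(x)-d_v(x')$ sum to at most $2\omega$. Adding them to the numbers $s_v$ shows that $x'$ has defect at most $\sigma+2\omega$ in $H$. Apply Lemma 3.1 to $x$ and to $x'$. The triangle inequality gives the bound $2\sigma+2\omega+2(\sigma+2\omega)$. □

We next estimate $V^1(G)$. The iteration belongs to the family of multiplicative methods for matrix games and positive linear programs [11, 24]. Because of (2), it needs neither dual variables nor a global normalization.

**Theorem 3.3.** *Let $0<\rho\le1$. A set $U$ with $|U\,\triangle\,V^1(G)|\le\rho n$ can be computed deterministically in $O(\rho^{-2}\log\Delta)$ iterations. In each iteration every vertex computes partial sums along its list and exchanges one number of $O(\rho^{-1}\log\Delta)$ bits with each neighbor.*

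**Proof.** We may assume that $\Delta$ is a power of 2. Let $\alpha$ be the largest power of $1/2$ not exceeding $\rho/52$, and let $T=\alpha^{-2}\log_2(2\Delta)$. Start with $x^0_e=1/\Delta$ for every $e$. Obtain $x_e^{t+1}$ by rounding

$$x^t_e\bigl(1+\alpha(1-(Ax^t)_e)\bigr) \tag{3}$$

down to $O(\log(1/\alpha))$ significant bits, so that the rounding multiplies it by a factor in $[1-\alpha^2,1]$. Let $\bar x$ be the average of $x^0,\dots,x^{T-1}$, write $\bar d_v=d_v(\bar x)$, and put $U=\{v:\bar d_v\ge1/2\}$.

We first show by induction that $x^t>0$ and $d_v(x^t)\le2$ for all $v$. These conditions give $0\le(Ax^t)_e\le4$, so (3) is positive. Write $d=d_v(x^t)$. We have $(Ax^t)_e\ge x^t(v,e)$ for $e\ni v$, and $\sum_{e\ni v}x^t_e\,x^t(v,e)\ge d^2/2$. Hence

$$d_v(x^{t+1})\le d+\alpha(d-d^2/2).$$

The right-hand side is increasing on $[0,2]$ and equals 2 at $d=2$. This completes the induction.

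Next sum (3) over the edges. By (2), $\langle x,Ax\rangle=\frac12\sum_v d_v(x)^2$, so

$$|x^{t+1}|\le|x^t|-\frac\alpha2\sum_v\bigl(d_v(x^t)^2-d_v(x^t)\bigr).$$

We add these inequalities and use $|x^0|\le n/2$, $|x^T|\ge0$ and convexity. This gives

$$\sum_v(\bar d_v^{\,2}-\bar d_v)\le\frac{n}{\alpha T}\le\alpha n. \tag{4}$$

Now fix an edge $e$. The number $s=\alpha(1-(Ax^t)_e)$ satisfies $|s|\le3\alpha\le1/2$, so $\ln(1+s)\ge s-9\alpha^2$. Also $\ln(1-\alpha^2)\ge-2\alpha^2$. Since $x^T_e\le2$,

$$\ln(2\Delta)\ge\ln(x^T_e/x^0_e)\ge\alpha T\bigl(1-(A\bar x)_e\bigr)-11\alpha^2T.$$

Therefore $(A\bar x)_e\ge1-12\alpha$ for every $e$.

Take $z\in FSM(G)$, and note that $|z|\le n/2$. By (2),

$$\sum_v\bar d_v\chi_v\ge|\bar x|+(1-12\alpha)|z|\ge\frac12\sum_v(\bar d_v+\chi_v)-6\alpha n.$$

Together with (4), this yields

$$\sum_v(\bar d_v-\chi_v)^2\le\sum_v(\bar d_v^{\,2}-\bar d_v)+12\alpha n\le13\alpha n.$$

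Each vertex of $U\triangle V^1(G)$ contributes at least $1/4$ to the left-hand side. So there are at most $52\alpha n\le\rho n$ such vertices.

Finally, every $x^t_e$ lies between $\Delta^{-1}\exp(-O(\alpha T))$ and 2. This gives the stated bound on the number of bits. □

## 4. The truncation property

A point of $FSM(G)$ need not indicate which edges to discard. In Example 1 of [2], an extreme point gives value $1/2$ to the edges of a 4-cycle, and one chord lies between the two cycle edges in the lists of both its ends. Neither end dominates the chord. We now show that the set $V^1$ of a larger problem does indicate which edges to discard.

Call a spanning subgraph $H$ of $G$ a *$\beta$-reduction* of $G$ if there is a set $B$ of at most $\beta$ vertices with the following properties.

- **(R1)** $V^1(G)\,\triangle\,V^1(H)\subseteq B$.
- **(R2)** Each edge $e\in E(G)\setminus E(H)$ that misses $B$ has an end $v\in V^1(H)$ that prefers all its edges in $H$ to $e$.

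The algorithm will not need to know $B$.

**Lemma 4.1.**

(a) *If $H$ is a $\beta$-reduction of $G$, then the edges of $G$ not dominated by a given stable half-matching of $H$ can be covered by at most $\beta$ vertices.*

(b) *A $\beta'$-reduction of a $\beta$-reduction of $G$ is a $(\beta+\beta')$-reduction of $G$.*

(c) *Deleting all edges that meet a set $Z$ of vertices gives a $7|Z|$-reduction.*

**Proof.** (a) A stable half-matching of $H$ dominates the edges of $H$ and saturates $V^1(H)$. By (R2), it also dominates every other edge that misses $B$.

(b) Let $H$ be a reduction of $G$ and $H'$ a reduction of $H$, with sets $B$ and $B'$. The set $B\cup B'$ satisfies (R1) for $G$ and $H'$. It satisfies (R2) for the edges deleted in the second step. If an edge deleted in the first step misses $B\cup B'$, then its end $v\in V^1(H)$ lies in $V^1(H')$, because $v\notin B'$. The edges of $H'$ at $v$ are among those of $H$, so (R2) holds for this edge too.

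(c) Apply Corollary 3.2 to a point of $FSM(G)$, with $\sigma=0$ and $\omega=|Z|$. Take $B=Z\cup(V^1(G)\triangle V^1(H))$. □

The following construction combines the familiar copying of agents with a small perturbation of their capacities. It was suggested by the uniqueness of stable allocations under nondegenerate capacities, due to Baïou and Balinski [4].

Fix integers $J\ge2$ and $K\ge2J$. Divide the list of each vertex $v$ into $J$ consecutive *blocks*, numbered from best to worst. Each block has at most $\lceil\deg(v)/J\rceil$ edges, and blocks may be empty. Let $b_v(e)$ be the number of the block that contains $e$. Define a problem $\hat G$ as follows.

- Each vertex $v$ has $K$ *copies* $v^1,\dots,v^K$. Each edge $\{u,v\}$ has the $K^2$ *copies* $\{u^i,v^k\}$.
- Each vertex $v$ has $J-1$ *options* $p_{v,1},\dots,p_{v,J-1}$. These are new vertices, each adjacent to all the copies of $v$ and to nothing else.
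- A copy of $v$ ranks copies of edges in the order of $v$. It places $p_{v,j}$ after block $j$ and before block $j+1$.
- All remaining ties, including the preferences of the options, are broken by index.

Let $j(v)$ be the least $j$ with $p_{v,j}\notin V^1(\hat G)$. Put $j(v)=J$ if there is no such $j$.

**Lemma 4.2.** *Every edge $e=\{u,v\}$ of $G$ satisfies*

$$b_u(e)\ge j(u)\quad\text{or}\quad b_v(e)\ge j(v). \tag{5}$$

*Further, $G$ has a fractional matching $x$ such that*

(a) *$x$ has defect at most $Jn/K$;*

(b) *if $x_e>0$, then $b_v(e)\le j(v)$ for both ends $v$ of $e$;*

(c) *if $j(v)<J$, then $d_v(x)\ge1/2$.*

**Proof.** Let $z$ be a stable half-matching of $\hat G$. By Theorem 2.1, it saturates the options in $V^1(\hat G)$ and gives degree 0 to the others.

Suppose $b_u(e)<j(u)$. Then the option $p_{u,j(u)-1}$ exists and is saturated, so its edge to some copy $u^i$ has positive value. That edge is worse for $u^i$ than every copy of $e$. Hence no copy of $e$ is dominated at $u^i$. If also $b_v(e)<j(v)$, we find a copy $v^k$ with the same property. Then $\{u^i,v^k\}$ is not dominated, a contradiction. This proves (5).

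Let $x_e$ be the total $z$-value of the copies of $e$, divided by $K$. Then $x$ is a fractional matching of $G$.

To prove (a), let $e=\{u,v\}$. As in the previous argument, $u$ and $v$ cannot both have a copy at which no copy of $e$ is dominated. So we may assume that every copy of $u$ dominates some copy of $e$. The copies of $u$ then carry total value $K$ on options and on copies of edges $f\ge_u e$. The options account for at most $J-1$ of this. Thus

$$(Ax)_e\ge x(u,e)\ge1-J/K,$$

and we may take $s_w=J/K$ for every vertex $w$.

Assertion (b) is trivial at an end with $j(v)=J$. If $j(v)<J$, then $p_{v,j(v)}$ has degree 0, so each of its edges is dominated at a copy of $v$. Every copy of $v$ is therefore saturated by edges that it prefers to this option. This proves (b). It also gives $d_v(x)\ge1-J/K\ge1/2$, which is (c). □

We can compute the numbers $j(v)$ only approximately. Given any estimates $\tilde j(v)\in\{1,\dots,J\}$, let $G'$ be the spanning subgraph of $G$ whose edges $e=\{u,v\}$ satisfy

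$$b_u(e)\le\tilde j(u)\quad\text{and}\quad b_v(e)\le\tilde j(v),\qquad\text{with equality in at least one.} \tag{6}$$

Orient each edge of $G'$ away from an end at which equality holds. The outgoing edges of a vertex then lie in a single block, and the vertex has no edge of $G'$ in a later block.

**Theorem 4.3.** *Let $W=\{v:\tilde j(v)\ne j(v)\}$. Then $G'$ is an $(8Jn/K+7|W|)$-reduction of $G$.*

**Proof.** Take $x$ from Lemma 4.2, and put $\sigma=Jn/K$. By (5) and Lemma 4.2(b), an edge that has positive $x$-value and misses $W$ satisfies (6). So the edges outside $G'$ have total $x$-value at most $|W|$. By Corollary 3.2, the set $B_1=V^1(G)\triangle V^1(G')$ has at most $4\sigma+6|W|$ elements.

By Lemma 3.1, the set $B_2=\{v\notin V^1(G):d_v(x)\ge1/2\}$ has at most $4\sigma$ elements. The set $B=W\cup B_1\cup B_2$ therefore has the required size, and it satisfies (R1).

Let $e$ be an edge outside $G'$ that misses $B$. The estimates are correct at both its ends. Since (5) holds and (6) fails, some end $v$ has $b_v(e)>j(v)$. All edges of $G'$ at $v$ lie in blocks up to $j(v)$, so $v$ prefers them to $e$. Also $j(v)<J$, so $d_v(x)\ge1/2$ by Lemma 4.2(c). As $v\notin B_1\cup B_2$, we have $v\in V^1(G')$. This proves (R2). □

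**Corollary 4.4.** *Let $J\ge2$ and $0<\delta<1$. A $\delta n$-reduction $G'$ of $G$, oriented as above, can be computed deterministically by $O(J^2\delta^{-4}\log(J\Delta/\delta))$ iterations of (3) on $\hat G$, where $K=\lceil16J/\delta\rceil$.*

**Proof.** The graph $\hat G$ has at most $2Kn$ vertices, and its degrees are at most $K\Delta+J$. Apply Theorem 3.3 to it with $\rho=\delta/(28K)$. Define $\tilde j(v)$ as $j(v)$ was defined, with $U$ in place of $V^1(\hat G)$.

Each vertex of $W$ has a misclassified option, so $|W|\le2Kn\rho=\delta n/14$. Since $8J/K\le\delta/2$, the assertion follows from Theorem 4.3. □

## 5. Almost stable matchings

Repeated truncation will lead to a problem of a very simple kind. Call an oriented graph *terminal* if every vertex has at most one outgoing edge, and this edge is last in its list. When all degrees of $G$ are at most $J$, every block has at most one edge, and the graph $G'$ of Section 4 is terminal. Subgraphs of terminal graphs are terminal.

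**Lemma 5.1.** *A stable half-matching of a terminal graph can be found in linear time. If the graph has no directed path on $\ell$ vertices, then one can be found in $O(\ell)$ rounds, and its cycles have fewer than $\ell$ vertices.*

**Proof.** Each component has at most one cycle, and that cycle is directed. We label vertices by the following rule: *a vertex is free if and only if none of its in-neighbors is free*. Starting from the leaves, this labels all vertices that are not on cycles. For a cycle there are three cases.

1. Some vertex of the cycle has a free in-neighbor off the cycle. That vertex is not free, and the rule then labels the rest of the cycle in order.
2. There is no such vertex and the cycle is even. Label its vertices alternately, which agrees with the rule.
3. There is no such vertex and the cycle is odd. Leave it unlabeled and give its edges the value $1/2$.

Match each labeled vertex that is not free to its most preferred free in-neighbor. As out-degrees are at most one, the result is a half-matching.

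Consider an edge directed from $v$ to $w$. If $v$ is unlabeled or not free, then $v$ is saturated. The edge is last in its list, so it is dominated at $v$. If $v$ is free, then $w$ is labeled and not free, and $w$ is matched to a partner at least as good as $v$. So the half-matching is stable.

The labels propagate along directed paths and once around each cycle. This gives the time bounds. □

**Lemma 5.2.** *Let $0<\gamma\le1/8$ and $\ell=\lceil(2/\gamma)\ln(2/\gamma)\rceil$. In a terminal graph, a set $Z$ that meets every directed path on $\ell$ vertices can be found in either of two ways:*

(a) *deterministically, with $|Z|\le\gamma n$, in polylogarithmic parallel time and nearly linear work;*

(b) *by a randomized distributed algorithm, with $\mathbb E|Z|\le\gamma n$, in $O(\ell)$ rounds.*

**Proof.** (a) Root each component at its sink, or at the vertex of its cycle with the least identifier. By pointer jumping, compute the length of the directed path from each vertex to its root. Put $q=\lceil1/\gamma\rceil$, and let $Z$ be a smallest class of vertices whose lengths are congruent modulo $q$. Along a directed path the length drops by one at every step, except for at most one step out of a root. Hence every directed path on $2q\le\ell$ vertices meets $Z$.

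(b) Mark each vertex independently with probability $\gamma/2$. Let $Z$ consist of the marked vertices and of the first vertices of directed paths on $\ell$ unmarked vertices. At most one directed path on $\ell$ vertices starts at a given vertex. So each vertex lies in $Z$ with probability at most $\gamma/2+(1-\gamma/2)^\ell\le\gamma$. □

The last lemma turns a half-matching with few undominated edges into an exact solution for the remaining agents.

**Lemma 5.3.** *Let $h$ be a half-matching of $G$ whose cycles have fewer than $\ell$ vertices. Suppose the edges that it does not dominate can be covered by at most $\beta$ vertices. Then in $O(\ell+\log\Delta)$ rounds one can find sets $S_0\subseteq S$, a stable half-matching of $G-S_0$ and a stable matching of $G-S$, where*

$$|S_0|\le8\beta\qquad\text{and}\qquad|S|\le\kappa(G)+16\beta.$$

**Proof.** We first cover the undominated edges by the standard doubling procedure. Give each of them weight $1/\Delta$. In each round, put into $C$ every vertex whose edges weigh at least $1/2$ in total, and then double the weights of the edges that miss $C$. The weights always form a fractional matching. So after $O(\log\Delta)$ rounds no undominated edge misses $C$. The total weight is at most $\beta$, and hence $|C|\le4\beta$.

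Remove $C$. If an edge of value 1 loses just one end, remove its other end too. A cycle of $h$ that meets $C$ in $t\ge1$ vertices leaves at most $t$ paths. From each such path with an odd number of vertices remove one end, and then match the vertices of each path in consecutive pairs. Let $S_0$ be the set of removed vertices and $h'$ the resulting half-matching. Then $|S_0|\le2|C|\le8\beta$.

Every vertex outside $S_0$ that was saturated by $h$ is saturated by $h'$, and only by edges that had positive value in $h$. It therefore still dominates every remaining edge that it dominated before. So $h'$ is stable in $G-S_0$.

By Lemma 2.3 and (1), $h'$ has at most $\kappa(G)+|S_0|$ cycles. Remove one vertex from each, and match the rest of the cycle in consecutive pairs. The preceding argument shows that this gives a stable matching of $G-S$, where $S$ is the set of all removed vertices. Finally, $|S|\le\kappa(G)+2|S_0|$. □

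We can now prove the main result.

**Theorem 5.4.** *Let $G$ be any stable matching problem with strict preferences, and let $0<\varepsilon<1$. One can compute sets $S_0\subseteq S\subseteq V$, a stable half-matching of $G-S_0$ and a stable matching of $G-S$ in each of the following ways.*

(a) *Deterministically, in parallel time $\mathrm{poly}(1/\varepsilon,\log n)$ and work $(n+m)\,\mathrm{poly}(1/\varepsilon,\log n)$, with*

$$|S_0|\le\varepsilon n\qquad\text{and}\qquad|S|\le\kappa(G)+\varepsilon n.$$

(b) *By a randomized distributed algorithm, in $\mathrm{poly}(1/\varepsilon,\log\Delta)$ rounds. The outputs are always stable as stated, and the two size bounds hold in expectation.*

**Proof.** Put $\gamma=\varepsilon/256$ and $L=\lceil\log_2\Delta\rceil$. We pass to smaller spanning subgraphs in four steps.

*Step 1.* Apply Corollary 4.4 $L$ times, with $J=4$ and $\delta=\gamma/L$. If the current graph has $m'$ edges, then the next has at most $\sum_v\lceil\deg(v)/4\rceil\le m'/2+n$ edges. Since $m\le n\Delta/2$, at most $3n$ edges remain at the end. By Lemma 4.1(b), this step is a $\gamma n$-reduction.

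*Step 2.* Delete all edges at the vertices whose current degree exceeds $J_0=\lceil6/\gamma\rceil$. There are at most $\gamma n$ such vertices, so this is a $7\gamma n$-reduction by Lemma 4.1(c).

*Step 3.* Apply Corollary 4.4 with $J=J_0$ and $\delta=\gamma$. This is a $\gamma n$-reduction, and the resulting graph is terminal.

*Step 4.* Find a set $Z$ by Lemma 5.2 and delete all edges that meet it. This is a $7|Z|$-reduction.

The final graph $F$ is a $\beta$-reduction of $G$, with $\beta=9\gamma n+7|Z|$. It is terminal and has no directed path on $\ell$ vertices, where $\ell$ is as in Lemma 5.2. Compute a stable half-matching $h$ of $F$ by Lemma 5.1. By Lemma 4.1(a), we may apply Lemma 5.3 to $h$ in $G$. In case (a) we have $\beta\le16\gamma n=\varepsilon n/16$, and in case (b) this holds in expectation. The size bounds follow.

It remains to count the cost. Steps 1 and 3 use $O(\varepsilon^{-6}\log^6(\Delta/\varepsilon))$ iterations of (3) in all. In each auxiliary graph $\hat G$, both $K$ and the length of the numbers are $\mathrm{poly}(1/\varepsilon,\log\Delta)$.

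In the distributed model, a vertex simulates its own copies and options. One iteration sends $K^2$ numbers each way across each edge, and so takes $\mathrm{poly}(1/\varepsilon,\log\Delta)$ rounds. The remaining steps take $O(\ell+\log\Delta)$ rounds. This proves (b).

On a PRAM we may take $\Delta\le\max\{2,n\}$. After an initial sorting, each round described above reduces to prefix sums and minima along the lists, and to arithmetic on numbers of the stated length. Together with Lemma 5.2(a), this proves (a). □

The number of rounds in Theorem 5.4(b) does not depend on $n$. The sampling method of Parnas and Ron [18] therefore applies.

**Corollary 5.5.** *Suppose that $n$ is given, and that one can sample a uniformly random agent and read the list of any named agent. For problems with degrees at most $\Delta$, one can estimate $\kappa(G)$ within $\varepsilon n$, with probability at least $2/3$, after reading at most $\Delta^{\mathrm{poly}(1/\varepsilon,\log\Delta)}$ lists.*

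**Proof.** Consider the algorithm of Theorem 5.4(b) with accuracy $\varepsilon/2$, and let $r$ be its number of rounds. By the definition of $\kappa$, we always have $|S|\ge\kappa(G)$. Hence

$$\kappa(G)\le\mathbb E|S|\le\kappa(G)+\varepsilon n/2.$$

Whether a vertex lies in $S$ is determined by the lists and random bits within distance $r$ of it. Decide this for $\lceil4/\varepsilon^2\rceil$ independent random vertices, with fresh random bits each time. By Hoeffding's inequality, the observed frequency is within $\varepsilon/2$ of $\mathbb E|S|/n$ with probability at least $1-2e^{-2}>2/3$. □

Thus, for bounded lists, the distance of a roommates problem from solvability can be estimated in constant time. By contrast, estimating the distance of a bounded-degree graph from being bipartite requires $\Omega(\sqrt n)$ queries [10].

The reduction of Section 4 also has an exact form. Connections between the roommates and marriage problems were obtained earlier in [6, 20]. The one below uses nothing about the marriage problem except the set of married agents.

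**Corollary 5.6.** *From any stable matching problem $G$ one can construct a marriage problem of polynomial size with the following property. Given the set of agents matched in a stable marriage, one can find in linear time a stable half-matching of $G$. It is a stable matching whenever $G$ has one.*

**Proof.** Form $\hat G$ with $J=\Delta$ and $K=8\Delta n+1$. Take its bipartite double, in which each vertex appears once as a man and once as a woman. Averaging the two images of each edge maps a stable marriage to a point of $FSM(\hat G)$, as in the proof of [2, Theorem 3.3]. By Theorem 2.1, the married men therefore correspond exactly to $V^1(\hat G)$.

We thus know every $j(v)$. Theorem 4.3 applies with $W=\emptyset$, and $8Jn/K<1$, so the terminal graph $G'$ is a 0-reduction of $G$. Lemmas 5.1 and 4.1(a) give a stable half-matching of $G$. By Lemma 2.3, it has no cycles if $\kappa(G)=0$. □

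We have not tried to optimize the exponents in Theorem 5.4, and we do not obtain an exact algorithm in NC. The final result shows that a polynomially smaller error would give one for the marriage problem.

**Proposition 5.7.** *Let $0<c<1$. Suppose an NC algorithm finds, for every problem $G$ with $n$ vertices, a stable matching of some $G-S$ with $|S|\le\kappa(G)+n^{1-c}$. Then a stable marriage can be found exactly in NC.*

**Proof.** Given a marriage problem with $n\ge2$ agents, run the algorithm on $t=n^{\lceil1/c\rceil}$ disjoint copies of it. Their union has $\kappa=0$, and $(tn)^{1-c}<t$. So some copy is disjoint from $S$, and the output restricted to that copy is a stable marriage. □

## References

[1] H.G. Abeledo and Y. Blum, Stable matchings and linear programming, Linear Algebra Appl. 245 (1996) 321–333.

[2] H.G. Abeledo and U.G. Rothblum, Stable matchings and linear inequalities, Discrete Appl. Math. 54 (1994) 1–27.

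[3] R. Aharoni and T. Fleiner, On a lemma of Scarf, J. Combin. Theory Ser. B 87 (2003) 72–80.

[4] M. Baïou and M. Balinski, The stable allocation (or ordinal transportation) problem, Math. Oper. Res. 27 (2002) 485–503.

[5] Y.-J. Chang and K. Chatterjee, A few shared random bits suffice for constant-round almost stable matching, arXiv:2608.24102 (2026).

[6] B.C. Dean and S. Munshi, Faster algorithms for stable allocation problems, Algorithmica 58 (2010) 59–81.

[7] T. Feder, N. Megiddo and S.A. Plotkin, A sublinear parallel algorithm for stable matching, Theoret. Comput. Sci. 233 (2000) 297–308.

[8] P. Floréen, P. Kaski, V. Polishchuk and J. Suomela, Almost stable matchings by truncating the Gale–Shapley algorithm, Algorithmica 58 (2010) 102–118.

[9] D. Gale and L.S. Shapley, College admissions and the stability of marriage, Amer. Math. Monthly 69 (1962) 9–15.

[10] O. Goldreich and D. Ron, Property testing in bounded degree graphs, Algorithmica 32 (2002) 302–343.

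[11] M.D. Grigoriadis and L.G. Khachiyan, A sublinear-time randomized approximation algorithm for matrix games, Oper. Res. Lett. 18 (1995) 53–58.

[12] D. Gusfield and R.W. Irving, The Stable Marriage Problem: Structure and Algorithms (MIT Press, Cambridge, MA, 1989).

[13] R.W. Irving, An efficient algorithm for the "stable roommates" problem, J. Algorithms 6 (1985) 577–595.

[14] A. Kipnis and B. Patt-Shamir, A note on distributed stable matching, in: Proceedings of the 29th IEEE International Conference on Distributed Computing Systems (2009).

[15] N. Linial and M. Saks, Low diameter graph decompositions, Combinatorica 13 (1993) 441–454.

[16] E.W. Mayr and A. Subramanian, The complexity of circuit value and network stability, J. Comput. System Sci. 44 (1992) 302–323.

[17] R. Ostrovsky and W. Rosenbaum, Fast distributed almost stable matchings, in: Proceedings of the ACM Symposium on Principles of Distributed Computing (2015); arXiv:1408.2782.

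[18] M. Parnas and D. Ron, Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms, Theoret. Comput. Sci. 381 (2007) 183–196.

[19] A.E. Roth, U.G. Rothblum and J.H. Vande Vate, Stable matchings, optimal assignments, and linear programming, Math. Oper. Res. 18 (1993) 803–828.

[20] A. Subramanian, A new approach to stable matching problems, SIAM J. Comput. 23 (1994) 671–700.

[21] J.J.M. Tan, A maximum stable matching for the roommates problem, BIT 30 (1990) 631–640.

[22] J.J.M. Tan, A necessary and sufficient condition for the existence of a complete stable matching, J. Algorithms 12 (1991) 154–178.

[23] C.-P. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, Math. Oper. Res. 23 (1998) 874–891.

[24] N.E. Young, Sequential and parallel algorithms for mixed packing and covering, in: Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science (2001); arXiv:cs/0205039.
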